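# Sharp Bounds on the Sensitivity of Voltage-Constrained ADMM Controllers to Setpoint Errors

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper examines how a mismatch of size $\epsilon$ between commanded and delivered inverter powers affects an ADMM-based controller for the linearized optimal power flow (OPF) problem. The existing $O(\epsilon)$ guarantee for this controller was obtained after replacing the voltage limits by a relaxation. Here the limits are kept. On radial feeders with $N$ identical resistive lines, unity power factor, and separable strongly convex costs, the worst-case $\ell_1$-to-$\ell_\infty$ gain from a constant mismatch to the optimal setpoints is exactly the Fibonacci number $F_{N+1}$, for even $N\ge4$. The extremal feeder attains this gain for $\epsilon\le F_{N+1}^{-2}/10$. Hence $O(\log(1/\epsilon))$ nodes suffice for a setpoint error of order $\sqrt\epsilon$ and a multiplier error of order one. Conversely, on any network with strongly convex costs and a feasibility margin, a small time-varying mismatch eventually leaves a setpoint error $O(\sqrt\epsilon)$ and a power-balance residual $O(\epsilon\sqrt{\log(1/\epsilon)})$ at every iteration. A second construction shows that the logarithmic factor cannot be removed from a bound that is independent of the network size.**

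***Index Terms*—ADMM, distribution systems, inexact updates, lower bounds, optimal power flow, sensitivity analysis.**

## I. Introduction

This paper concerns feedback controllers that drive inverter-interfaced renewable energy sources (RESs) toward solutions of a linearized OPF problem. Its starting point is the controller of Zhang, Hong, Dall'Anese, Dhople, and Xu [1], which runs the alternating direction method of multipliers (ADMM) with measured powers in place of commanded ones. Theorem 1 of [1] asserts convergence when the mismatch between the two is summable. Theorem 2 of [1] asserts an error of order $\epsilon$, in voltages and multipliers, when the mismatch is only bounded by $\epsilon$. For the latter result, the voltage limits are replaced by a box for each inverter, which need not enforce them. The objective here is to determine what can be guaranteed when the limits are retained.

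Related controllers use dual subgradients [2], a regularized Lagrangian that shifts the optimum [3], or a time-varying ADMM [4]. Linear convergence of the ADMM follows from smoothness and rank conditions [5], which voltage limits destroy, or from error bounds with instance-dependent constants [6]. Faster sublinear rates under strong convexity are given in [7] for exact iterations. Inexact nonexpansive iterations are analyzed in [8], [9]; for bounded iterates and errors of size $\epsilon$, the estimates of [9] give a residual of order $\sqrt\epsilon$. The closest antecedent of the setpoint estimate below is [10], which bounds the last-iterate objective of Douglas–Rachford splitting under additive errors for a restricted range of stepsizes. On the static side, square-root stability of parametric programs is classical [11]. Sensitivities on graphs decay exponentially with distance under uniform regularity conditions [12], whereas on the feeder constructed here they grow exponentially.

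The contributions are the following.

- A radial feeder with identical lines and quadratic costs is constructed on which a small constant mismatch is multiplied by $F_{N+1}$ in the setpoints and by at least $F_{N+1}^2$ in the multipliers. No choice of ADMM parameters helps.
- The gain $F_{N+1}$ is shown to be the largest possible over resistive radial feeders with identical lines, unity power factor, and separable costs.
- For general networks with strongly convex costs and a feasibility margin, Theorem 2 of [1] is extended to the problem with voltage limits. The setpoint error is $O(\sqrt\epsilon)$, and the exponent $1/2$ is optimal unless the constant may grow exponentially with $N$.
- Under the same assumptions, the residual is reduced from the order $\sqrt\epsilon$ given by [9] to $\epsilon\sqrt{\log(1/\epsilon)}$. This order is shown to be exact among size-independent bounds.

## II. Problem Formulation

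### A. Notation

The Euclidean and spectral norms are written $\|\cdot\|$, and $\|x\|_P^2:=x^\top Px$. The vector $\mathbf 1_i$ is the $i$th unit vector, and $\iota_{\mathcal S}$ is the convex indicator of a set $\mathcal S$. The Fibonacci numbers are $F_0=0$, $F_1=1$, $F_{m+1}=F_m+F_{m-1}$.

### B. Problem setup

As in [1], let $\Delta$ collect the voltage deviations, $u$ the RES setpoints, and $d$ the loads. Let $\Phi$ be the linearized power-flow matrix. For a vector $e$ of additional injections, define

$$V(e):=\min_{\Delta\in\mathcal V,\;u\in\mathcal Y}\{H(\Delta)+G(u):\ \Phi\Delta+d-u=e\}. \tag{1}$$

Here $\mathcal V$ is the closed box of voltage limits, $G(u)=\sum_iG_i(u_i)$, and $\mathcal Y=\prod_i\mathcal Y_i$ is compact and convex. Nodes without an RES have $\mathcal Y_i=\{0\}$. The solution of (1) is denoted by $(\Delta_e,u_e)$. The OPF problem of [1] is the case $e=0$, with solution $(\Delta^*,u^*)$.

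With $h:=H+\iota_{\mathcal V}$ and $g:=G+\iota_{\mathcal Y}$, a feasible pair is optimal with multiplier $\lambda$ when

$$\Phi^\top\lambda\in\partial h(\Delta),\qquad -\lambda\in\partial g(u). \tag{2}$$

### C. The controller

The inverters deliver $y^k=u^k+e^k$, where $e^k$ is the mismatch. Fix $\rho>0$ and let

$$A_k(\Delta):=H(\Delta)+\tfrac\rho2\|\Phi\Delta+d-y^{k-1}-\lambda^{k-1}/\rho\|^2 .$$

For $k\ge1$, the controller of [1] performs

$$\text{Option 1:}\quad\Delta^k=\arg\min_{\Delta\in\mathcal V}A_k(\Delta), \tag{3a}$$

$$\text{Option 2:}\quad\Delta^k=\mathrm{Proj}_{\mathcal V}\big(\Delta^{k-1}-\tfrac1L\nabla A_k(\Delta^{k-1})\big), \tag{3b}$$

$$\lambda^k=\lambda^{k-1}-\rho(\Phi\Delta^k+d-y^{k-1}), \tag{3c}$$

$$u^k=\arg\min_{u\in\mathcal Y}\;G(u)+\tfrac\rho2\|\Phi\Delta^k+d-u-\lambda^k/\rho\|^2. \tag{3d}$$

All results below hold for both options.

**Assumption 1.** *The function $H$ is $\mu$-strongly convex with a $\gamma$-Lipschitz gradient, and $G$ is continuous and $\mu$-strongly convex on $\mathcal Y$. For Option 2, $(L-\gamma)I\succeq\rho\Phi^\top\Phi$.*

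**Assumption 2.** *The value $V(0)$ is finite, and there are $\Lambda\ge\sigma>0$ such that $V(e)\le V(0)+\Lambda\sigma$ whenever $\|e\|\le\sigma$.*

Assumption 1 collects the convexity and stepsize conditions of [1]. Assumption 2 is a feasibility margin. It holds if $\Phi$ is invertible and some admissible setpoint produces voltages in the interior of $\mathcal V$.

## III. Limits of Robustness

### A. Constant mismatch on radial feeders

A *uniform radial feeder* is a tree rooted at the substation $0$ with $N$ identical resistive lines, no shunts, and all devices at unity power factor. For separable $H$, the reactive coordinates decouple and are dropped. After normalization, $\Phi=Y$ is the Laplacian of the tree with the row and column of node $0$ removed. The entry $(Y^{-1})_{ij}$ is the number of lines shared by the paths from $0$ to $i$ and from $0$ to $j$.

For $n\ge2$, the *comb* has a trunk $0,1,\dots,n$ and a lateral node $j'$ attached to each trunk node $j\ge1$. Thus $N=2n$. Its data are as follows.

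- The voltage limits are $|\Delta_i|\le2$, and $H(\Delta)=\frac12\|\Delta\|^2$. With a voltage unit of $0.025$ pu, this is the usual $\pm5\%$ band.
- The loads are $d_j=1$ for $1<j<n$ and $d_n=2$. All other loads vanish.
- Node $1'$ hosts a non-curtailable unit, with $\mathcal Y_{1'}=\{1\}$ and zero cost.
- Each node $i\in\mathcal C:=\{2',\dots,n',n\}$ hosts an RES with $\mathcal Y_i=[0,2]$ and curtailment cost $G_i(P)=\frac12(2-P)^2+b_i(2-P)$.
- The coefficients are $b_i=\lambda^*_i-1$, where $\lambda^*$ solves $(Y\lambda^*)_j=1$ and $(Y\lambda^*)_{j'}=3$ for $j=1,\dots,n$. They are positive and $O(N^2)$.

**Theorem 1.** *The comb satisfies Assumptions 1 and 2 with $\mu=\gamma=1$, $\|\Phi\|\le6$, $\sigma=N^{-3/2}/6$, and $\Lambda=O(N^{9/2})$, for any $\rho$ and any admissible $L$. Put $F:=F_{N+1}$, and suppose that $e^k\equiv e=\theta\mathbf 1_{1'}$ with $|\theta|\le1/(10F^2)$. Then, from every initial condition, (3) converges to $(\Delta_e,u_e)$ and to the unique multiplier $\lambda_e$. Moreover,*

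$$(u_e-u^*)_n=-F\theta,\qquad(\lambda_e-\lambda^*)_{1'}=S\theta, \tag{4}$$

*where $S:=F^2-1+2\sum_{j=1}^nF_{2j}^2\in[F^2,3F^2]$.*

At the optimum, every lateral node sits at its upper voltage limit. A mismatch at $1'$ must then be offset by a voltage change at trunk node $1$. The trunk nodes before $n$ have no RES, so the change propagates according to $x_{j+1}=3x_j-x_{j-1}$.

**Corollary 1.** *For every $0<\epsilon\le1/250$ there is a comb with $N=O(\log(1/\epsilon))$ such that:*

*(a) A constant mismatch of size $\epsilon$ leaves (3) with a setpoint error of at least $\sqrt\epsilon/10$ and a multiplier error of at least $1/90$.*

*(b) Suppose that the output at $1'$ is metered only to within $\epsilon$, and the voltages only to within $2\epsilon$. Then no controller can guarantee a setpoint within $\sqrt\epsilon/10$ of the optimum for the true output.*

*Proof:* Take the largest $n$ with $10F^2\epsilon\le1$. Since $F_{m+2}\le3F_m$, one has $90F^2\epsilon>1$, and (a) follows from (4). The entries of $Y^{-1}\mathbf 1_{1'}$ are at most $2$, so the cases $\theta=\pm\epsilon$ can produce identical readings. Their optimal setpoints differ by $2F\epsilon$, which gives (b). ∎

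No uniform radial feeder is worse than the comb.

**Theorem 2.** *Consider a uniform radial feeder with $N$ lines and separable $H$, under Assumption 1. If (1) is feasible at $0$ and at $e$, then*

$$\|(\Delta_e,u_e)-(\Delta^*,u^*)\|_\infty\le F_{N+1}\|e\|_1. \tag{5}$$

*If Assumption 2 also holds and $e^k\equiv e$ with $\|e\|<\sigma$, then $(\Delta^k,u^k)$ converges to a point within $\rho\|e\|/\mu$ of $(\Delta_e,u_e)$.*

By Theorem 1, equality can hold in (5) for every even $N\ge4$.

**Remark.** On the comb, the box of [1, eq. (25)] reads $|u_i-d_i|\le2\sum_j|Y_{ij}|$, and it contains all of $\mathcal Y$. The modified problem of [1] therefore has no voltage restriction. Its solution violates the voltage limits, because the unique multiplier of (1) gives those limits positive weight (Appendix F).

### B. Time-varying mismatch on general networks

From here on, $C$ denotes a constant that depends only on $\rho$, $\mu$, a bound on $\|\Phi\|$, and, for Option 2, $L$. Its value may change from line to line. It does not depend on the network size.

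**Theorem 3.** *Let Assumptions 1 and 2 hold. There is a constant $C$ with the following property. If $0<\epsilon\le\sigma/C$ and $\|e^k\|\le\epsilon$ for all large $k$, then, for all large $k$,*

$$\|\Delta^k-\Delta^*\|+\|y^k-u^*\|\le C\sqrt{\Lambda\epsilon},\qquad\|\lambda^k\|\le C\Lambda, \tag{6}$$

$$\|\Phi\Delta^k+d-y^k\|\le C\epsilon\sqrt{\ln(\Lambda/\epsilon)}. \tag{7}$$

Since $\Delta^k\in\mathcal V$, multiplying (7) by $\|\Phi^{-1}\|$ bounds the violation of the voltage limits by the delivered powers. The theorem also shows that $e^k\to0$ suffices for convergence of the setpoints, without summability.

On the combs of Corollary 1, $\Lambda$ is polylogarithmic in $1/\epsilon$. The first bound in (6) is therefore tight up to such a factor. Corollary 1 also rules out any size-independent bound on the multiplier error that vanishes with $\epsilon$.

The proof views (3) as an inexact implicit gradient method on the dual function

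$$D(\lambda):=-\min_{\Delta,u}\{h(\Delta)+g(u)-\lambda^\top(\Phi\Delta+d-u)\}=\sup_e\{\lambda^\top e-V(e)\}.$$

Let $(\Delta(\lambda),u(\lambda))$ be the minimizer. The function $D$ is convex, and $\nabla D(\lambda)=\Phi\Delta(\lambda)+d-u(\lambda)$. Define

$$a^k:=\Delta^k-\Delta^{k-1},\qquad r^k:=\Phi\Delta^k+d-u^k,\qquad q^k:=\nabla D(\lambda^k),$$

$$Z^k:=\|q^k\|^2+\|a^k\|^2,\qquad E^k:=\rho\|r^k\|^2+\|a^k\|_Q^2 .$$

Here $Q:=0$ for Option 1, and $Q:=(L-\mu)I-\rho\Phi^\top\Phi\succeq0$ for Option 2.

The first lemma is an inexact version of the residual monotonicity of He and Yuan [13]. Its error term is quadratic in the mismatch.

**Lemma 1.** *For $k\ge1$,* $\;E^{k+1}+\mu\|a^{k+1}\|^2\le E^k+\rho\|e^k\|^2$.

**Lemma 2.** *For $k\ge1$,*

$$\|\Delta^k-\Delta(\lambda^k)\|\le C\|a^k\|,\qquad\|u^k-u(\lambda^k)\|\le C\|r^k\|,\qquad\|r^k\|\le\|q^k\|+C\|a^k\|. \tag{8}$$

*In particular, $E^k\le CZ^k$ and $\|q^k\|\le C(\|r^k\|+\|a^k\|)$. For $k\ge2$,*

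$$\lambda^k=\lambda^{k-1}-\rho(q^k-\eta^k),\qquad\|\eta^k\|\le C(\|a^k\|+\|e^{k-1}\|). \tag{9}$$

The next lemma is the key to (7). It converts a bound on the average residual into a bound on the last one.

**Lemma 3.** *If $\|e^k\|\le\epsilon$ for all $k\ge1$, then for $1\le m\le t$,*

$$Z^t\le\frac Cm\sum_{k=t-m+1}^tZ^k+C\epsilon^2\ln m .$$

Its proof applies the suffix-averaging device of Shamir and Zhang [14] to squared gradients rather than to function values. The underlying inequality is a perturbed relative of Brézis's regularizing estimate for gradient flows [15].

The convergence claims of Section III-A rest on the following consequence of Theorem 3.

**Lemma 4.** *Let Assumptions 1 and 2 hold, and let $e^k\equiv e$ with $\|e\|<\sigma$. Then $(\Delta^k,u^k)$ converges to the solution of (1) with $G(u)$ replaced by $G(u)-\rho e^\top u$. If that problem has a unique multiplier, $\lambda^k$ converges to it.*

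### C. Necessity of the logarithmic factor

**Theorem 4.** *Fix $\rho>0$ and $L\ge1+36\rho$. There are $c,\epsilon_0>0$, depending only on $\rho$ and $L$, with the following property. For each $0<\epsilon\le\epsilon_0$ there is a uniform radial feeder with $N=O(\log^2(1/\epsilon))$ that satisfies Assumptions 1 and 2 with the constants of Theorem 1. On this feeder, from every initial condition, some mismatch sequence with $\|e^k\|\le\epsilon$ gives*

$$\limsup_{k\to\infty}\|\Phi\Delta^k+d-y^k\|\ge c\,\epsilon\sqrt{\ln(1/\epsilon)} .$$

On these feeders $\ln(\Lambda/\epsilon)$ is of order $\ln(1/\epsilon)$, so (7) is tight up to a constant factor. The feeder is a union of combs of increasing length. Each comb retains a residual of order $\epsilon$ for a time proportional to its value of $S$, so the combs can be excited one after another. Geometrically separated time scales play a similar role in the failure of sup-norm maximal regularity for linear semigroups [16].

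The proofs are given in the Appendix.

## IV. Numerical Illustration

The table evaluates the closed-form expressions of Theorem 1. No simulation is involved.

| $N$ | Setpoint gain $F$ | Multiplier gain $S$ | Range of $\lvert\theta\rvert$ covered |
|---|---|---|---|
| 4 | 5 | 44 | $1/250$ |
| 6 | 13 | 316 | $1/1690$ |
| 8 | 34 | 2185 | $1/11560$ |
| 12 | 233 | 102840 | $1/542890$ |

The range shrinks as the gain grows. This is unavoidable, since (6) caps the error at order $\sqrt\epsilon$. For a given mismatch, it is a short comb that realizes the square-root error.

## V. Conclusions and Future Work

With voltage limits retained, strongly convex costs, and a feasibility margin, the controller of [1] responds to a bounded mismatch on three scales. The worst-case residual is of order $\epsilon\sqrt{\log(1/\epsilon)}$. The worst-case setpoint error is of order $\sqrt\epsilon$, up to logarithmic factors. The multiplier error can be of order one. All three occur on radial feeders of polylogarithmic size.

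The results concern the linearized model with constant loads, and the lower bounds use tuned instances. Theorem 4 concerns the Euclidean norm of the power-balance residual. Whether the logarithm is also needed for the violation of a single voltage limit remains open.

## Appendix A: Proof of Lemma 1

Steps (3c) and (3d) give, for $k\ge1$,

$$\lambda^{k+1}-\lambda^k=-\rho(r^k+\Phi a^{k+1}-e^k),\qquad\rho r^k-\lambda^k\in\partial g(u^k). \tag{10}$$

Put $P:=LI-\rho\Phi^\top\Phi$, so that $P\succeq\gamma I$ for Option 2. Substituting (3c) into the optimality conditions of (3a) and (3b) gives, respectively,

$$\Phi^\top\lambda^k\in\partial h(\Delta^k),\qquad\Phi^\top\lambda^k-Pa^k-\nabla H(\Delta^{k-1})\in\partial\iota_{\mathcal V}(\Delta^k). \tag{11}$$

Write $\delta\lambda=\lambda^{k+1}-\lambda^k$, $\delta r=r^{k+1}-r^k$, and $a=a^{k+1}$. Then $u^{k+1}-u^k=\Phi a-\delta r$. Monotonicity of $\partial g$ gives $(\rho\,\delta r-\delta\lambda)^\top(\Phi a-\delta r)\ge0$. Combining this with (10),

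$$2\,\delta\lambda^\top\Phi a\le-2\rho\,\delta r^\top(r^k-e^k)-2\rho\|\delta r\|^2\le\rho\big(\|r^k\|^2-\|r^{k+1}\|^2+\|e^k\|^2\big). \tag{12}$$

For Option 1, strong monotonicity of $\partial h$ bounds the left side below by $2\mu\|a\|^2$, which proves the claim.

For Option 2, let $p=\nabla H(\Delta^k)-\nabla H(\Delta^{k-1})$. Monotonicity of $\partial\iota_{\mathcal V}$ gives

$$2\,\delta\lambda^\top\Phi a\ge\|a\|_P^2-\|a^k\|_P^2+\|a-a^k\|_P^2+2p^\top a .$$

By Young's inequality and the cocoercivity bound $\|p\|^2\le\gamma\,p^\top a^k$,

$$2p^\top a\ge2p^\top a^k-\|p\|^2/\gamma-\gamma\|a-a^k\|^2\ge\mu\|a^k\|^2-\gamma\|a-a^k\|^2 .$$

Since $P\succeq\gamma I$ and $Q=P-\mu I$, the left side of (12) is at least $\|a\|_Q^2-\|a^k\|_Q^2+\mu\|a\|^2$. ∎

## Appendix B: Proof of Lemma 2

By definition, $\Phi^\top\lambda^k\in\partial h(\Delta(\lambda^k))$ and $-\lambda^k\in\partial g(u(\lambda^k))$. By (11), $\partial h(\Delta^k)$ contains $\Phi^\top\lambda^k$ for Option 1, and a point within $2L\|a^k\|$ of it for Option 2. Strong monotonicity, together with (10), gives the first two bounds in (8).

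Monotonicity of $\partial g$ also gives $(r^k)^\top(u^k-u(\lambda^k))\ge0$. Hence

$$\|r^k\|\le\|\Phi\Delta^k+d-u(\lambda^k)\|\le\|q^k\|+C\|a^k\| .$$

The two consequences stated after (8) follow directly.

Finally, (3c) has the form (9) with

$$\eta^k=e^{k-1}+\Phi(\Delta(\lambda^k)-\Delta^k)+u^{k-1}-u(\lambda^k).$$

By (10), $-\lambda^k-\rho\Phi a^k+\rho e^{k-1}\in\partial g(u^{k-1})$. Therefore $\|u^{k-1}-u(\lambda^k)\|\le\rho\|\Phi a^k-e^{k-1}\|/\mu$, and the bound on $\eta^k$ follows. ∎

## Appendix C: Proof of Lemma 3

Fix $1\le s<t$ and set $B_k:=D(\lambda^k)-D(\lambda^s)-(q^s)^\top(\lambda^k-\lambda^s)\ge0$. By convexity and (9),

$$B_k-B_{k-1}\le-\rho(q^k-q^s)^\top(q^k-\eta^k)\le-\tfrac\rho2\big(\|q^k\|^2-\|q^s\|^2-\|\eta^k\|^2\big).$$

The last step uses the identity

$$2(q^k-q^s)^\top(q^k-\eta^k)=\|q^k\|^2-\|q^s\|^2-\|\eta^k\|^2+\|q^k-q^s-\eta^k\|^2 .$$

Since $B_s=0$, summation gives

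$$\sum_{k=s+1}^t\|q^k\|^2\le(t-s)\|q^s\|^2+\sum_{k=s+1}^t\|\eta^k\|^2 .$$

Lemmas 1 and 2 give $\sum_{k=s+1}^t\|a^k\|^2\le CZ^s+C(t-s)\epsilon^2$. Thus, for some constant $K$ of the same kind as $C$,

$$\sum_{k=s+1}^tZ^k\le(t-s+K)Z^s+K(t-s)\epsilon^2. \tag{13}$$

Let $\Sigma_j:=\sum_{k=t-j+1}^tZ^k$. Taking $s=t-j$ in (13) gives $Z^{t-j}\ge\Sigma_j/(j+K)-K\epsilon^2$. Since $\Sigma_{j+1}=\Sigma_j+Z^{t-j}$,

$$\frac{\Sigma_j}{j+K}\le\frac{\Sigma_{j+1}}{j+1+K}+\frac{K\epsilon^2}{j+1}.$$

Summing over $j=1,\dots,m-1$ yields $Z^t/(1+K)\le\Sigma_m/m+K\epsilon^2\ln m$. ∎

## Appendix D: Proof of Theorem 3

After a shift of time, $\|e^k\|\le\epsilon$ for all $k$. The convex function $V$ is finite near $0$, so $\min D=-V(0)$ and the minimum is attained. Put $\Gamma(\lambda):=D(\lambda)-\min D$.

Testing the supremum that defines $D$ with $e=\sigma\lambda/\|\lambda\|$ gives

$$\|\lambda\|\le\Lambda+\Gamma(\lambda)/\sigma. \tag{14}$$

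In particular, minimizers of $D$ have norm at most $\Lambda$. Convexity then gives $\Gamma\le\|\nabla D\|(2\Lambda+\Gamma/\sigma)$, so that

$$\Gamma(\lambda)\le4\Lambda\|\nabla D(\lambda)\|\quad\text{whenever }\|\nabla D(\lambda)\|\le\sigma/2. \tag{15}$$

By convexity and (9),

$$D(\lambda^k)-D(\lambda^{k-1})\le-\tfrac\rho2\|q^k\|^2+\tfrac\rho2\|\eta^k\|^2. \tag{16}$$

Add a sufficiently large constant multiple $K'$ of Lemma 1 to (16). The quantity $W^k:=\Gamma(\lambda^k)+K'E^k\ge0$ then satisfies

$$W^k\le W^{k-1}-\tfrac\rho2Z^k+C_0\epsilon^2 \tag{17}$$

for a constant $C_0>0$.

If $Z^k\ge4C_0\epsilon^2/\rho$, then $W^k\le W^{k-1}-C_0\epsilon^2$. Otherwise $\|q^k\|\le C\epsilon\le\sigma/2$, and (15) with $E^k\le CZ^k$ gives $W^k\le C\Lambda\epsilon$. The first case cannot persist forever, and it never increases $W$. Hence

$$W^k\le C\Lambda\epsilon\quad\text{for all large }k. \tag{18}$$

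By (17), $Z^k\le C\Lambda\epsilon$ for large $k$ as well. Strong convexity of the Lagrangian gives

$$\tfrac\mu2\big(\|\Delta(\lambda)-\Delta^*\|^2+\|u(\lambda)-u^*\|^2\big)\le\Gamma(\lambda).$$

Together with (8), (14), and (18), this proves (6).

Now take $m=\lceil\Lambda/\epsilon\rceil$. By (17) and (18), the mean of $Z^k$ over any late window of length $m$ is at most $C\epsilon^2$. Lemma 3 then gives $Z^t\le C\epsilon^2\ln(\Lambda/\epsilon)$ for large $t$. Since $\|\Phi\Delta^t+d-y^t\|\le\|r^t\|+\epsilon$, the bound (7) follows from (8). ∎

## Appendix E: Proof of Lemma 4

For any $z$, the expressions $\frac\rho2\|z-u\|^2$ and $\frac\rho2\|z-e-u\|^2-\rho e^\top u$ differ by a term independent of $u$. Thus (3) is the mismatch-free controller for the loads $d-e$ and the cost $G(u)-\rho e^\top u$.

That problem satisfies Assumption 2, with other constants, because $\|e\|<\sigma$ and $\mathcal Y$ is bounded. Theorem 3 with arbitrarily small $\epsilon$ gives primal convergence. By (14) and (18), the multipliers are bounded and all their cluster points minimize the dual function. ∎

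## Appendix F: Proof of Theorem 1

*Nominal solution.* Let $\Delta^*_j=1$ and $\Delta^*_{j'}=2$ for all $j$, and let $u^*_i=1$ on $\mathcal C\cup\{1'\}$. Direct substitution gives $Y\Delta^*+d=u^*$. The vector $Y\lambda^*-\Delta^*$ equals $0$ on the trunk and $1$ on the laterals. Also, $-G_i'(1)=\lambda_i^*$ on $\mathcal C$. Thus (2) holds. The entries of $Y^{-1}$ lie in $[1,n+1]$, so $4n\le\lambda_i^*\le4n(n+1)$.

*Assumptions.* All degrees are at most $3$, so $\|Y\|\le6$. Let $w$ equal $1$ on $2',\dots,n'$ and satisfy $(Yw)_i=0$ at all other nodes. The maximum principle gives $0\le w\le1$. The equations at $1'$, $1$, and $2$ give $w_{1'}=w_1=w_2/2\ge1/6$.

The setpoint $u^*-Yw$ is admissible, since its entry at $j'$ is $w_j$ for $j\ge2$ and its other entries are unchanged. Its voltages $\Delta^*-w$ are at least $1/6$ away from the limits. Since $\|Y^{-1}e\|_\infty\le N^{3/2}\|e\|$, problem (1) is feasible for $\|e\|\le N^{-3/2}/6$. All costs are nonnegative and $O(N^3)$ in total, so $\Lambda=O(N^{9/2})$.

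*Primal direction.* Set

$$\hat\Delta_j=-F_{2j},\qquad\hat\Delta_{j'}=0,\qquad\hat u_{j'}=F_{2j}\ \ (j\ge2),\qquad\hat u_n=-F,$$

and let the other entries of $\hat u$ vanish. The identities $F_{2j+2}=3F_{2j}-F_{2j-2}$ and $2F_{2n}-F_{2n-2}=F_{2n+1}$ give $Y\hat\Delta-\hat u=\mathbf 1_{1'}$.

Note that $\|\hat\Delta\|^2+\|\hat u\|^2=S$. The inequalities $F_{2j}\ge2F_{2j-2}$ and $F_{2n}\le\frac23F$ give $25\le F^2\le S\le3F^2$.

*Dual direction.* Define $\hat\lambda$ by

$$\hat\lambda_i=-\hat u_i\ \ (i\in\mathcal C),\qquad(Y\hat\lambda)_j=\hat\Delta_j\ \ (j=1,\dots,n). \tag{19}$$

This system has a unique solution. Indeed, the equations at $n,\dots,2$ successively determine $\hat\lambda_{n-1},\dots,\hat\lambda_1$, and the equation at $1$ determines $\hat\lambda_{1'}$.

Since $\hat\Delta$ vanishes on the laterals,

$$\|\hat\Delta\|^2=\hat\lambda^\top Y\hat\Delta=-\|\hat u\|^2+\hat\lambda_{1'} .$$

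Hence $\hat\lambda_{1'}=S$, and the lateral part of $\hat\lambda$ has norm at most $S+\sqrt S\le1.2S$. The trunk block of $Y$ is a grounded path Laplacian plus $I$, so its inverse has norm at most $1$. By (19), the trunk part of $\hat\lambda$ has norm at most $1.2S+\sqrt S\le1.4S$. Consequently,

$$\|\hat\lambda\|\le2S,\qquad|\hat\lambda_{j'}-\hat\lambda_j|\le3S. \tag{20}$$

*Verification.* Consider $(\Delta^*,u^*,\lambda^*)+\theta(\hat\Delta,\hat u,\hat\lambda)$ with $|\theta|\le1/(10F^2)$. The primal entries move by at most $1/50$. Thus the trunk voltages and the setpoints on $\mathcal C$ remain strictly inside their limits, while the lateral voltages stay at $2$.

The weight on the limit at $j'$ is $1+\theta(\hat\lambda_{j'}-\hat\lambda_j)$, which is at least $0.1$ by (20). The remaining conditions in (2) follow from (19). The point therefore solves (1) for $e=\theta\mathbf 1_{1'}$. Any multiplier must satisfy the same nonsingular equations on $\mathcal C$ and on the trunk, so it is unique. This proves (4). Evaluating the cost also gives

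$$V(\theta\mathbf 1_{1'})=V(0)+\theta\lambda^*_{1'}+\tfrac S2\theta^2. \tag{21}$$

Finally, $|\theta|<\sigma$, and $e^\top u$ is constant on $\mathcal Y$. Convergence follows from Lemma 4. ∎

## Appendix G: Proof of Theorem 2

The proof combines a count of spanning trees with the proximity argument of [17], [18].

*Minors of $Y$.* Since $Y\succeq0$, one has $|\det Y_{IJ}|^2\le\det Y_{II}\det Y_{JJ}$ for index sets of equal size. By the matrix-tree theorem, $\det Y_{II}$ counts the spanning trees of the multigraph obtained by merging all nodes outside $I$ into node $0$. This multigraph has at most $N$ non-loop edges, and deleting $0$ leaves a forest.

Any such multigraph with at most $m$ non-loop edges has at most $F_{m+1}$ spanning trees. This is a case of the familiar bound for series-parallel graphs, and a short induction is included. The claim is clear for $m\le1$ or an empty forest. Otherwise, take a vertex $v$ of degree at most one in the forest.

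If $v$ has no edge to $0$, then either there is no spanning tree, or $v$ can be removed together with its only edge. If $v$ has an edge $f$ to $0$, apply deletion–contraction to $f$. Both resulting graphs are in the class and have at most $m-1$ edges. When $f$ has a parallel edge, contraction creates a loop, which can be discarded. When it has none, deletion leaves $v$ isolated or pendant. In both cases the count is at most $F_m+F_{m-1}=F_{m+1}$.

Thus every minor of $Y$ is an integer of modulus at most $F_{N+1}$.

*Proximity.* Write $\xi^*=(\Delta^*,u^*)$ and $\xi_e=(\Delta_e,u_e)$. The vector $(\xi_e-\xi^*,e)$ lies in the kernel of $M=[Y,-I,-I]$. Every vector of a subspace is a sum of nonzero vectors of that subspace that have minimal support and whose nonzero entries agree with it in sign [19]. Let $(\xi^l,f^l)$ be the terms of such a sum.

Suppose that $f^l=0$ for some $l$. Then $\xi^*+\xi^l$ and $\xi_e-\xi^l$ lie coordinatewise between $\xi^*$ and $\xi_e$. They are therefore feasible for (1) at $0$ and at $e$, respectively. By separable convexity, their total cost is at most that of $\xi^*$ and $\xi_e$. This contradicts uniqueness of the two solutions. Hence $f^l\ne0$ for every $l$.

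By Cramer's rule, each $(\xi^l,f^l)$ is proportional to a vector whose entries are zero or signed $N\times N$ minors of $M$. Each such minor is $0$, $\pm1$, or a signed minor of $Y$. It follows that $\|\xi^l\|_\infty\le F_{N+1}\|f^l\|_1$. Sign agreement gives $\sum_l\|f^l\|_1=\|e\|_1$, which proves (5).

The last claim follows from Lemma 4. Adding $-\rho e^\top u$ to a $\mu$-strongly convex cost moves its minimizer by at most $\rho\|e\|/\mu$. ∎

## Appendix H: Proof of Theorem 4

All constants in this proof depend only on $\rho$ and $L$.

*One comb.* Take a comb with $10F^2\epsilon\le1$, and start it at its nominal equilibrium at time $1$. Apply $e^k=e:=\epsilon\mathbf 1_{1'}$ for $1\le k\le T$ and $e^k=0$ afterward, where $T$ is chosen below.

Since $\mathcal Y_{1'}$ is a singleton, adding a multiple of $\mathbf 1_{1'}$ to a subgradient of $g$ gives another subgradient. While the mismatch is on, (10) and (11) therefore hold for the loads $d-e$ with zero mismatch. For these loads the residual is $r^k-e$. The dual function is $D_e(\lambda)=D(\lambda)-\epsilon\lambda_{1'}$, and it is minimized at $\lambda_e=\lambda^*+\epsilon\hat\lambda$.

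Apply Lemma 1 to the first phase, where the initial value of $E$ is $\rho\epsilon^2$. Then apply it to the second phase, where the initial value is at most $4\rho\epsilon^2$. Together with (10), this gives, for a constant $C_1$ independent of $T$,

$$\sum_k\|a^k\|^2\le5\rho\epsilon^2,\qquad\|\lambda^{k+1}-\lambda^k\|\le C_1\epsilon. \tag{22}$$

Set $T=\lfloor S/(4C_1)\rfloor$ and $\ell_k=\lambda^k_{1'}-\lambda^*_{1'}$. Since $\lambda^*$ minimizes $D$,

$$D_e(\lambda^k)\ge D_e(\lambda^*)-\epsilon\ell_k. \tag{23}$$

By (21), $D_e(\lambda^*)-D_e(\lambda_e)=S\epsilon^2/2$. For $k\le T+1$, (22) gives $\|\lambda^k-\lambda^*\|\le S\epsilon/4$. Hence $D_e(\lambda^k)-D_e(\lambda_e)\ge S\epsilon^2/4$ by (23), and $\|\lambda^k-\lambda_e\|\le3S\epsilon$ by (20). Convexity then gives $\|\nabla D_e(\lambda^k)\|\ge\epsilon/12$.

Sum (16), written for $D_e$, over $k=2,\dots,T+1$. With (9), (22), and (23), this yields

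$$\epsilon\,\ell_{T+1}\ge\frac{\rho T}{288}\epsilon^2-C\epsilon^2 .$$

Thus there are constants $S_0$ and $c_1\in(0,1/8]$ such that $\ell_{T+1}\ge2c_1S\epsilon$ whenever $S\ge S_0$.

For the next $c_1S/C_1$ iterations, (22) ensures that $\ell_k\ge c_1S\epsilon$ and $\|\lambda^k-\lambda^*\|\le S\epsilon$. Test the supremum that defines $D$ with the vector $c_1\epsilon\mathbf 1_{1'}$. By (21), $D(\lambda^k)-D(\lambda^*)\ge c_1^2S\epsilon^2/2$. Convexity gives

$$\|q^k\|\ge c_1^2\epsilon/2\qquad\text{for }0\le k-(T+1)\le c_1S/C_1. \tag{24}$$

*Many combs.* Attach to the substation $J$ combs with $n_j=n_0+jp$ trunk nodes, $j=1,\dots,J$. Their iterations decouple. The estimates of Appendix F give Assumptions 1 and 2 for the union.

Let $\omega$ be an integer constant, to be fixed below. The values $S_j$ satisfy $S_{j+1}/S_j\ge4^p/3$. Constants $p$ and $n_0$ can therefore be chosen so that, for every $j$,

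$$S_j\ge S_0,\qquad\omega+\sum_{i<j}T_i\le c_1S_j/C_1 .$$

Take the largest $J$ for which every comb satisfies $10F^2\epsilon\le1$. For small $\epsilon$, $J$ is of order $\ln(1/\epsilon)$, and $N=O(J^2)$.

Excite the combs one at a time, from longest to shortest, so that $\|e^k\|\le\epsilon$ throughout. During the following $\omega$ iterations the mismatch vanishes, and (24) holds on every comb. For the whole feeder, $\|q^k\|\ge c_1^2\epsilon\sqrt J/2$ at these iterations. By (22), one of them has $\|a^k\|^2\le5\rho J\epsilon^2/\omega$.

Lemma 2 gives $\|q^k\|\le C(\|r^k\|+\|a^k\|)$. Neither $C$ nor $c_1$ depends on $\omega$. Choosing $\omega$ large enough therefore gives, at that iteration,

$$\|\Phi\Delta^k+d-y^k\|=\|r^k\|\ge c_2\,\epsilon\sqrt J$$

for a constant $c_2>0$.

Finally, with zero mismatch the state converges to the nominal equilibrium from any initial condition, by Lemma 4. The response over a finite horizon depends continuously on the state. Repeating the excitation after sufficiently long pauses thus produces a residual of at least $c_2\epsilon\sqrt J/2$ infinitely often. ∎
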